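\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Products of random Fourier-Walsh matrices and\\ a two-thirds law for the reweighted exponential kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighted kernel machines update coordinate weights using scores that are quadratic forms in products of random Fourier-Walsh matrices. We determine how much these scores reveal, for the exponential kernel on $\{-1,1\}^d$ with bounded total weight. Fix a Boolean function of leap complexity $k$, placed on randomly chosen coordinates and observed with Gaussian noise, and fix $a\ge2$. No update rule that sees the exact scores of at most $d^a$ fits, with weights at least $d^{-a}$ and ridge in $[d^{-a},d^a]$, learns the function from fresh batches of size $d^{Ca^2}\le n\le d^{2k/3-Ca}$. Here $C$ is a numerical constant. Conversely, a greedy rule learns it from $d^{2k/3+\epsilon}$ samples, whereas the earlier guarantee for reweighted kernels required $d^{k-1+\epsilon}$.
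\end{abstract}

\section{Introduction}
Let $x^{(1)},\ldots,x^{(n)}$ be independent uniform points of $\{-1,1\}^d$. Their \emph{Fourier-Walsh matrix} $X$ has one column for each set $S\subseteq[d]$, listing the values of $x^S=\prod_{j\in S}x_j$ at the $n$ points. Zhu, Davis, Drusvyatskiy and Fazel \cite{products} bounded the expectation of products of rescaled blocks of $X$. Such products control what a kernel machine can find out about the relevant coordinates of a target, and the same authors went on to design a learning algorithm that uses this information \cite{irkm}. We ask how many samples algorithms of this kind need.

To make the question precise, let $f(x)=g(x_{j_1},\ldots,x_{j_r})$, where $g$ is a fixed function that depends on all of its $r\ge1$ variables. Write $J=\{j_1,\ldots,j_r\}$ and $f=\sum_Sf_Sx^S$. The labels are $y_i=f(x^{(i)})+\varepsilon_i$, with independent noise $\varepsilon_i\sim N(0,\sigma^2)$. Given weights $v\in(0,\infty)^d$ and a ridge $\nu>0$, kernel ridge regression returns
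\[
\hat f=\sum_{i=1}^n\beta_iK_v(x^{(i)},\cdot),\qquad \beta=(K+\nu I)^{-1}y,\qquad K_v(x,x')=\exp\Big(\sum_{j=1}^dv_jx_jx'_j\Big),
\]
where $K$ is the kernel matrix of the sample. Following \cite{irkm}, up to the known factor $\nu$, each coordinate receives two \emph{scores}:
\[
\sD_j=\frac{\nu v_j}{n}\,\beta^\top\frac{\partial K}{\partial v_j}\beta,\qquad\qquad \sG_j=\frac1n\sum_{i=1}^n\big(\partial_j\hat f(x^{(i)})\big)^2 .
\]
A \emph{reweighting scheme} runs for $T$ rounds. In round $t$ it chooses $(v,\nu)$, a predictor $\hat f_t$ is fitted to a fresh batch of $n$ samples, and the scheme is told the $2d$ scores exactly. The choice of $(v,\nu)$ may be any measurable, possibly randomized, function of all earlier scores. There is no limit on computation.

The \emph{leap complexity} of $f$ \cite{leap} is the least $k$ for which the sets with $f_S\neq0$ can be listed so that each one brings at most $k$ new coordinates. The iteratively reweighted kernel machine (IRKM) of \cite{irkm} learns such a function when $n=d^{k-1+\epsilon}$. This exponent comes from comparing a signal of size $n/d^k$ with an error term of size $1/d$. We will see that, up to fluctuations of size about $n^{-1/2}$, the error term is the same for all coordinates of equal weight. This suggests the threshold
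\begin{equation}\label{eq:balance}
\frac{n}{d^k}= \frac1{\sqrt n},\qquad\text{that is,}\qquad n= d^{2k/3}.
\end{equation}
One might hope to do much better by choosing uneven weights, tuning the ridge, or combining scores so that their fluctuations cancel. Our main result says that all of this gains at most an additive constant in the exponent.

Let $k$ be the leap complexity of $f$. Starting from $U=\emptyset$, repeatedly add to $U$ any set $S$ with $f_S\ne0$ and $|S\setminus U|<k$. When the process stops, the set $H=J\setminus U$ of \emph{hidden} coordinates is nonempty, and
\begin{equation}\label{eq:gap}
f_S\neq0\quad\Longrightarrow\quad S\subseteq U\ \text{ or }\ |S\cap H|\ge k .
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
There is a numerical constant $C$ with the following property. Fix $a\geq2$, $\sigma>0$ and $g\colon\{-1,1\}^r\to\{-1,1\}$ of leap complexity $k$. Let $j_1,\ldots,j_r$ be uniformly random distinct indices. Consider any reweighting scheme that satisfies:
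\begin{enumerate}
\item\label{it:rounds} {\bf (few rounds)} $T\le d^a$,
\item\label{it:param} {\bf (safeguarded parameters)} in every round, $\min_jv_j\ge d^{-a}$, $\|v\|_1\le a$ and $d^{-a}\le\nu\le d^a$,
\item\label{it:batch} {\bf (batch size)} $d^{Ca^2}\le n\le d^{2k/3-Ca}$.
\end{enumerate}
Then, with probability tending to one as $d\to\infty$,
\begin{equation}\label{eq:main}
\min_{t\le T}\|\hat f_t-f\|_{L_2}^2\ \ge\ \sum_{S\not\subseteq U}f_S^2-o(1).
\end{equation}
Moreover, any coordinate computed from the scores of all rounds lies in $H$ with probability $o(1)$.
\end{theorem}

The sum in \eqref{eq:main} is a positive constant. For a parity of degree $k$ it equals one, so no predictor asymptotically beats the zero function. The slope $2/3$ cannot be increased for any target.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Fix $\sigma\ge0$ and $g\colon\{-1,1\}^r\to[-1,1]$ of leap complexity $k$, and let $n=\lceil d^\kappa\rceil$ for a fixed $\kappa>2k/3$. There is a reweighting scheme with $T=r+1$ rounds, which depends on $g$ only through $r$ and satisfies condition~\ref{it:param} with $a=2$, such that $\|\hat f_T-f\|_{L_2}\to0$ in probability. The same holds if a single batch is reused in all rounds.
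\end{theorem}

The scheme in Theorem~\ref{thm:upper} is a greedy rule, different from IRKM. For fixed sparse targets and this kernel, it improves on the exponent $k-1$ of \cite{irkm} as soon as $k\ge4$.

Theorem~\ref{thm:main} applies to IRKM with the kernel $K_v$, a fixed ridge and any safeguard of size at least $d^{2-a}$. Indeed, Lemmas~\ref{lem:primal} and \ref{lem:norms} bound the scores by $d^{o(1)}$, so with high probability the normalized weights stay above $d^{-a}$. The theorem also applies to projected stochastic gradient descent on the ridge objective $\nu y^\top(K+\nu I)^{-1}y/n$, whose partial derivatives are $-\sD_j/v_j$. The barrier is specific to the scores. For a parity, Chebyshev's inequality shows that the statistics $\sum_{i\ne l}y_iy_l\sum_{S\ni j,\,|S|=k}X_{i,S}X_{l,S}$ find $J$ from $d^{k/2}\log d$ samples.

We have not optimized $C$, and condition~\ref{it:batch} can hold only when $k$ is large compared with $a^2$. Some lower bound on $n$ is necessary, because tiny batches leak the data. With $n=2$, uniform weights and $\nu=d^a$, the scores $\sD_j$ take two values and reveal the signs $\operatorname{sign}(\beta_1\beta_2)\,x^{(1)}_jx^{(2)}_j$. For a parity of odd degree, the product of these signs over $J$ is biased, and exhaustive search succeeds after $O(\log d)$ rounds. Theorem~\ref{thm:main} makes no claim about reused batches, non-diagonal metrics or unbounded total weight.

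\subsection{Related literature}
The closest works are \cite{products}, which bounds means of Fourier-Walsh products, and \cite{irkm}, which covers more general kernels and growing sparsity. IRKM is related to the diagonal version of recursive feature machines \cite{rfm}. Subspace recovery from one kernel fit is analyzed in \cite{agop}, and the ridge objective as a function of coordinate weights in \cite{ruan}. Without reweighting, kernel regression needs about $d^k$ samples to learn a monomial of degree $k$ \cite{mmm}. We know of no earlier lower bound for adaptive reweighting with exact scores.

Lower bounds for sparse functions are usually proved for statistical queries, where they point to the exponent $k/2$ \cite{leap,joshi}. Those bounds let an adversary perturb each answer. Lower bounds for gradient descent similarly use injected noise or limited precision, and they fail for small batches with precise gradients \cite{abbesandon,akmss}. Here the only randomness in the scores comes from the data. The comparison with a run on uninformative labels follows \cite{abbesandon}.

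Our estimates for products use the leave-one-out method of random matrix theory; see \cite{ms,ma} for deterministic equivalents and anisotropic laws obtained in this way. We also use the Lindeberg replacement method \cite{chatterjee}, and the idea of passing from smooth test functions to total variation by Gaussian integration by parts \cite{nnp}. Two steps are particular to our problem. Claim~\ref{claim:nondeg} shows that the scores fluctuate in every direction, for all safeguarded parameters. Claim~\ref{claim:tame} shows that the effect of one sample remains small when its hidden coordinates are stretched by the factor $d^{1/3}$.

\smallskip
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim} develops the estimates for products. Theorems~\ref{thm:main} and \ref{thm:upper} are proved in Sections~\ref{sec:main} and \ref{sec:upper}. Section~\ref{sec:relax} treats real-valued targets and the Gaussian kernel.

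\section{Notation}\label{sec:notation}
We identify a function on the hypercube with its vector of Fourier coefficients. The standard basis vectors of $\R^{2^{[d]}}$ are $e_S$, the entries of a diagonal matrix $\Gamma$ are $\Gamma_S$, and $\odot$ is the entrywise product. We write $\TV$ for total variation distance. Throughout, $a,\sigma,g$ are fixed, $d$ is large, and $n$ lies between two fixed positive powers of $d$. The pair $(v,\nu)$ satisfies condition~\ref{it:param} of Theorem~\ref{thm:main} and is deterministic unless it is chosen by a scheme. All estimates are uniform in this pair and in all indices.

Set $\bar\nu=\max\{1,1/\nu\}$. We write $Y\prec\zeta$, or $Y=O_\prec(\zeta)$, if there is a numerical constant $m$ such that for all fixed $q\ge1$ and $\epsilon>0$,
\[
(\E|Y|^q)^{1/q}\le\bar\nu^{\,m}d^\epsilon\zeta\qquad\text{for all large }d .
\]
By H\"older's inequality such bounds can be multiplied. The symbol $d^{O(a)}$ stands for $d^{ma}$ with a numerical constant $m$. In particular, $m$ does not depend on $k$, $r$, $q$ or $C$. An event has \emph{overwhelming probability} if its complement is less likely than any power of $1/d$. Thus $Y\prec\zeta$ implies $|Y|\le d^{O(a)}\zeta$ with overwhelming probability.

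We use the following consequence of Burkholder's inequality for the Doob martingale. If $Y$ is a function of at most $n$ independent samples, and $Y^{(i)}$ does not depend on the $i$th sample, then
\begin{equation}\label{eq:ES}
Y-Y^{(i)}\prec\zeta\ \text{ for all } i\qquad\Longrightarrow\qquad Y-\E Y\prec\sqrt n\,\zeta .
\end{equation}

\section{Preliminary results}\label{sec:prelim}
We first express the scores through a scaled Fourier-Walsh matrix. On the hypercube, $K_v(x,x')=\prod_j(\cosh v_j+x_jx'_j\sinh v_j)$. Hence $K/\nu=X\Lambda X^\top$, where $\Lambda$ is diagonal with entries
\[
\lambda_S=\frac1\nu\prod_{j\in S}\sinh v_j\prod_{j\notin S}\cosh v_j .
\]
Adding a coordinate $j$ to $S$ multiplies $\lambda_S$ by $\theta_j:=\tanh v_j\in[d^{-a}/2,\tanh a]$. We also have
\begin{equation}\label{eq:tail}
\tr\Lambda\le e^a\bar\nu,\qquad\qquad\sum_{|S|=m}\lambda_S\le e^a\bar\nu\,\frac{a^m}{m!} .
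\end{equation}
Moreover $v_j\,\partial\Lambda/\partial v_j=\Gamma_j\Lambda$, where $\Gamma_j$ is the bounded diagonal matrix with entries
\[
\Gamma_{j,S}=v_j\coth v_j\quad\text{if }j\in S,\qquad\qquad\Gamma_{j,S}=v_j\tanh v_j\quad\text{if }j\notin S .
\]
As in \cite{products}, we scale the columns of $X$ by weights of size at most $n^{-1/2}$. Define
\[
w_S^2=\frac{\lambda_S}{1+n\lambda_S},\qquad A=X\Diag(w),\qquad \Sigma=\E A^\top A=n\,\Diag(w)^2,\qquad P=I-\Sigma,
\]
\[
R=(P+A^\top A)^{-1},\qquad c=RA^\top y,\qquad\omega=\|w\|_2,\qquad N=n\omega^2=\|A\|_F^2 .
\]
The rows of $A$ are $\psi_i=\psi(x^{(i)})$, where $\psi(x)=(w_Sx^S)_S$. Note that $\|\psi(x)\|_2=\omega\prec1$.

\begin{lemma}[Scores as products]\label{lem:primal}
The Fourier coefficients of $\hat f$ are $w\odot c$, and
\[
n\sD_j=c^\top\Gamma_jPc,\qquad\qquad n\sG_j=c^\top\Gamma_jA^\top A\Gamma_jc .
\]
\end{lemma}
\begin{proof}
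Since $\Lambda^{-1}=P\,\Diag(w)^{-2}$, the coefficient vector of $\hat f$ is $\nu\Lambda X^\top\beta=(\Lambda^{-1}+X^\top X)^{-1}X^\top y=w\odot c$. Therefore $n\sD_j=\nu^2\beta^\top X\Gamma_j\Lambda X^\top\beta=c^\top\Gamma_jPc$. The identity $x_j\partial K_v/\partial x_j=v_j\partial K_v/\partial v_j$ gives $x_j\partial_j\hat f(x)=\psi(x)^\top\Gamma_jc$ on the hypercube, and the second formula follows.
\end{proof}

The next two lemmas hold however unevenly the weights $v_j$ are spread.

\begin{lemma}[A fresh row]\label{lem:fresh}
If a random vector $u$ is independent of a uniform point $x$ and $\|u\|_2\prec\zeta$, then $u^\top\psi(x)\prec\zeta/\sqrt n$.
\end{lemma}
\begin{proof}
Fix $q\ge2$ and condition on $u$. Hypercontractivity \cite[Chapter 9]{odonnell} bounds the squared $L_q$ norm of $u^\top\psi$ by $\sum_Sq^{|S|}w_S^2u_S^2$. If $q^{|S|}\le d^\epsilon$, then $q^{|S|}w_S^2\le d^\epsilon/n$. Otherwise $|S|$ exceeds a fixed multiple of $\log d$, and \eqref{eq:tail} makes $q^{|S|}w_S^2$ smaller than any power of $1/d$.
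\end{proof}

\begin{lemma}[Operator norms]\label{lem:norms}
We have $\|A\|_\op\prec1$ and $\|R\|_\op\prec1$. The same is true after deleting one or two rows of $A$, with $w$ and $P$ unchanged.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$, and set $h=\bar\nu d^\epsilon$ and $\Omega=hP+\Sigma$, so that $I\preceq\Omega\preceq hI$. The vectors $\Omega^{-1/2}\psi_i$ have squared norm $\sum_S\lambda_S/(h+n\lambda_S)\le e^ad^{-\epsilon}$. The sum of their outer products has mean $\Omega^{-1}\Sigma\preceq I$. Its matrix variance is at most $e^ad^{-\epsilon}\Omega^{-1}\Sigma$, and the ratio of trace to norm of this matrix is polynomial in $d$. By the intrinsic matrix Bernstein inequality \cite[Theorem 7.7.1]{tropp}, the sum is within $1/4$ of its mean except with probability $\mathrm{poly}(d)\exp(-c_0d^\epsilon)$, for a constant $c_0>0$. Deleting two rows changes it by $o(1)$.

So $-\Omega/2\preceq A^\top A-\Sigma\preceq\Omega/2$ with overwhelming probability. On this event $A^\top A\preceq2hI$ and $h(P+A^\top A)\succeq hP+A^\top A\succeq I/2$. On its complement we use $\|A\|_\op^2\le N$ and $\|R\|_\op\le1+n\tr\Lambda$.
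\end{proof}

A \emph{word} is a product of a numerically bounded number of factors. Each factor is $R$, or $A^\top A$, or a deterministic diagonal matrix of norm $\prec1$. A superscript minus will mean that one sample $(x,y)$, with row $\psi=\psi(x)$, has been deleted. The Sherman-Morrison formula gives
\begin{equation}\label{eq:update}
R=R^--\frac{R^-\psi\psi^\top R^-}{s},\quad c=c^-+\rho R^-\psi,\qquad\text{where}\quad s=1+\psi^\top R^-\psi,\quad\rho=\frac{y-\psi^\top c^-}{s} .
\end{equation}
Note that $\rho=y-\psi^\top c$ is the training residual. Since $R^-\preceq P^{-1}$, we have $1\le s\le1+\tr\Lambda$.

\begin{proposition}[Fluctuations of products]\label{prop:words}
Suppose that the pairs $(x^{(i)},y_i)$ are independent, that $y_i\prec1$, and that each function $\E[y_i\mid x^{(i)}=\cdot\,]$ has Fourier support in a family $\mathcal F$. Let $W$ be a word and let $u,u'$ be deterministic unit vectors. Then $\E W$ is diagonal, $\E Wc$ is supported on $\mathcal F$, and
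\begin{gather}
u^\top(W-\E W)u'\prec n^{-1/2},\qquad u^\top(Wc-\E Wc)\prec1,\qquad c^\top Wc-\E\,c^\top Wc\prec n^{1/2},\label{eq:fluct}\\
(Wc)_S\prec nw_S\qquad\text{for all }S.\label{eq:entry}
\end{gather}
The same statements hold after deleting one sample.
\end{proposition}
\begin{proof}
Multiplying all points entrywise by $z\in\{-1,1\}^d$ preserves their law and replaces $X$ by $X\Xi$, where $\Xi=\Diag(z^S)$. This conjugates $W$ by $\Xi$. It does the same to $WRA^\top FX$, for any deterministic $n\times n$ matrix $F$. Averaging over $z$ shows that both matrices have diagonal expectation. Now $\E Wc=\sum_{S\in\mathcal F}\E[WRA^\top F^{(S)}X]e_S$, where $F^{(S)}$ is diagonal and lists the coefficients at $S$ of the $n$ regression functions. Hence $\E Wc$ is supported on $\mathcal F$.

Next, delete one sample. Substitute \eqref{eq:update} and $A^\top A=(A^-)^\top A^-+\psi\psi^\top$ into $W$ and expand. Then $W-W^-$ is a bounded sum of terms $\xi W_1\psi\psi^\top W_2$, where $W_1,W_2$ are words in the remaining data. Up to sign, the scalar $\xi$ is a product of factors $1/s$ and $\psi^\top W_3\psi$, so $\xi\prec1$. Lemma~\ref{lem:norms} gives $\|c^-\|_2\prec\sqrt n$. By Lemma~\ref{lem:fresh},
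\[
u^\top W_1\psi\prec n^{-1/2},\qquad\psi^\top W_2c^-\prec1,\qquad\rho\prec1 .
\]
Thus $Wc-W^-c^-$ is a bounded sum of terms $\xi W_1\psi$ with $\xi\prec1$, and
\begin{equation}\label{eq:incr}
u^\top(W-W^-)u'\prec n^{-1},\qquad u^\top(Wc-W^-c^-)\prec n^{-1/2},\qquad c^\top Wc-(c^-)^\top W^-c^-\prec1 .
\end{equation}
Now \eqref{eq:ES} yields \eqref{eq:fluct}.

If $P_S<1/2$, then $nw_S\ge\sqrt{n/2}$, and \eqref{eq:entry} follows from $\|c\|_2\prec\sqrt n$. Suppose $P_S\ge1/2$. We have $\|Ae_S\|_2\le\sqrt nw_S$ and $Re_S=(e_S-RA^\top Ae_S)/P_S$. Each factor of a word therefore maps $e_S$ to an $O_\prec(1)$ multiple of $e_S$, plus a vector of norm $\prec\sqrt nw_S$. Consequently $\|ARW^\top e_S\|_2\prec\sqrt nw_S$. Pairing this vector with the label vector proves \eqref{eq:entry}.
\end{proof}

We can now compute the scores to accuracy $n^{-1/2}$. Both theorems rely on this computation.

\begin{proposition}[Expansion of the scores]\label{prop:scores}
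There are deterministic numbers $\tau\in[1,1+\tr\Lambda]$, $b_j\ge0$, $\alpha_j$ and $\alpha_j'$, all $\prec1$, with the following properties. They do not depend on the labels, and they agree for coordinates of equal weight. Let $y_i=f(x^{(i)})+\varepsilon_i$ with $\sigma\ge0$ and any $f\colon\{-1,1\}^d\to[-1,1]$. Set
\[
\mu_S=n\lambda_S/\tau,\qquad\pi_S=(1+\mu_S)^{-1},\qquad\mathcal E=\sigma^2+\sum_S\pi_S^2f_S^2 .
\]
Then, uniformly in $f$,
\begin{align}
\sD_j&=\alpha_j\mathcal E+\tau^{-1}\sum_Sf_S^2\pi_S^2\,\mu_S\Gamma_{j,S}+O_\prec(n^{-1/2}),\label{eq:D}\\
\sG_j-2b_j\sD_j&=\alpha_j'\mathcal E+\sum_Sf_S^2\pi_S^2\,\mu_S^2\Gamma_{j,S}^2+O_\prec(n^{-1/2}),\label{eq:G}\\
\E\|\hat f-f\|_{L_2}^2&\le\sum_S\pi_S^2f_S^2+\mathcal E\sum_S\pi_S\lambda_S+O_\prec(n^{-1/2}).\label{eq:risk}
\end{align}
\end{proposition}
\begin{proof}
Write $\approx$ for equality up to $O_\prec(n^{-1/2})$. By Lemma~\ref{lem:primal} and \eqref{eq:fluct}, it suffices to compute expectations. Delete the last sample and set $\tau=\E s$. Because $\E R^-$ is diagonal, $\psi^\top(\E R^-)\psi$ does not depend on $x$. Applying \eqref{eq:fluct} conditionally on $x$ gives $s\approx\tau$. Therefore
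\begin{equation}\label{eq:resid}
\rho\approx\tau^{-1}(y-\psi^\top c^-),\qquad\text{while}\qquad\E\big[(y-\psi^\top c^-)\psi\,\big|\,c^-\big]=w\odot f-\Sigma c^-/n .
\end{equation}
Let $\bar R=(P+\Sigma/\tau)^{-1}$. This diagonal matrix has norm at most $\tau$, and satisfies $\bar R_SP_S=\pi_S$ and $\bar R_Sw_S^2=\pi_S\lambda_S$.

Consider the identities $I=PR+\sum_i\psi_i\psi_i^\top R$ and $Pc=\sum_i\rho_i\psi_i$. Test them against unit vectors and take expectations. The $n$ summands have equal means, and $\psi^\top R=\psi^\top R^-/s$. Lemma~\ref{lem:fresh}, \eqref{eq:incr} and \eqref{eq:resid} then give
\[
u^\top u'\approx u^\top(P+\Sigma/\tau)(\E R^-)u',\qquad u^\top(P+\Sigma/\tau)\E c^-=\tfrac n\tau\,u^\top(w\odot f)+O_\prec(1).
\]
Hence
\begin{equation}\label{eq:means}
\|\E R^--\bar R\|_\op\prec n^{-1/2},\qquad\qquad\big\|\E c^--\tfrac n\tau\bar R(w\odot f)\big\|_2\prec1 .
\end{equation}
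For a deterministic diagonal matrix $\Gamma$ of norm $\prec1$, define $Q(\Gamma)=\E\,c^\top\Gamma c/n$ and $b(\Gamma)=\sum_S\Gamma_S\pi_S\lambda_S$. Put $V=\E\rho^2$. By \eqref{eq:update}, \eqref{eq:fluct} and \eqref{eq:means},
\begin{equation}\label{eq:self}
\psi^\top\Gamma c\approx\psi^\top\Gamma c^-+\rho\,b(\Gamma).
\end{equation}
Together with \eqref{eq:resid}, this yields
\[
Q(\Gamma P)=\E[\rho\,\psi^\top\Gamma c]\approx\tau^{-1}(w\odot f)^\top\Gamma\,\E c^--\tau^{-1}Q(\Gamma\Sigma)+Vb(\Gamma).
\]
Replace $\Gamma$ by $\Gamma\bar R$, and use \eqref{eq:means} with $\|w\odot f\|_2\le n^{-1/2}$. We obtain
\begin{equation}\label{eq:Q}
Q(\Gamma)\approx\sum_S\Gamma_S\bar R_S\pi_S\lambda_S\big(V+nf_S^2/\tau^2\big).
\end{equation}
To find $V$, multiply $y=\rho+\psi^\top c$ by $\rho$. This gives $V+Q(P)=\E[\rho y]\approx\tau^{-1}(\sigma^2+\sum_S\pi_Sf_S^2)$. Substituting \eqref{eq:Q}, we get
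\[
V\approx\frac{\mathcal E}{\tau\big(1+\sum_S\pi_S^2\lambda_S\big)} .
\]
Formula \eqref{eq:D} is now \eqref{eq:Q} with $\Gamma=\Gamma_jP$. Set $b_j=b(\Gamma_j)$. By \eqref{eq:self},
\[
Q(\Gamma_j^2\Sigma)\approx\E(\psi^\top\Gamma_jc^-)^2\approx\E(\psi^\top\Gamma_jc-\rho b_j)^2=\E\sG_j-2b_j\E\sD_j+Vb_j^2,
\]
so \eqref{eq:Q} also gives \eqref{eq:G}. In both formulas, the multiples of $V$ make up the terms $\alpha_j\mathcal E$ and $\alpha'_j\mathcal E$. Finally,
\[
\E\|\hat f-f\|_{L_2}^2=\|f\|_2^2-2(w\odot f)^\top\E c+Q(\Sigma)\approx\sum_S\pi_S^2f_S^2+Vn\sum_S\pi_S^2\lambda_S^2 .
\]
The inequality $n\pi_S\lambda_S\le\tau$ proves \eqref{eq:risk}.
\end{proof}

The number $N$ is the effective dimension of the regression. The next lemma shows that many monomials lie close to the level $n\lambda_S=1$ at which they start to be fitted.

\begin{lemma}[Counting monomials]\label{lem:count}
Suppose $n\ge d^{a(m+2)}$ for a fixed integer $m\ge1$. Then $N\ge\frac12\binom dm$. Moreover, there is a family $\mathcal B$ of at least $N/(1+e^a)$ sets $S$ with $d^{-a}/2\le n\lambda_S\le1$.
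\end{lemma}
\begin{proof}
The family $\mathcal A=\{S:n\lambda_S>1\}$ is closed under taking subsets and contains all sets of size $m$. The first claim follows from $N\ge|\mathcal A|/2$. Let $\mathcal B$ consist of the sets outside $\mathcal A$ that arise by adding one element to a member of $\mathcal A$. These sets satisfy the stated bounds on $n\lambda_S$.

By \eqref{eq:tail}, members of $\mathcal A$ have size at most $\log d$. Counting the ways to add an element gives $(d-\log d)|\mathcal A|\le(1+\log d)(|\mathcal A|+|\mathcal B|)$, so $|\mathcal A|\le|\mathcal B|$. Every set outside $\mathcal A$ contains some $S_0\in\mathcal B$, and $\sum_{S\supseteq S_0}n\lambda_S\le\prod_j(1+\theta_j)\le e^a$. Hence $N\le|\mathcal A|+e^a|\mathcal B|\le(1+e^a)|\mathcal B|$.
\end{proof}

The last lemma says that nondegenerate Gaussian quadratic forms hardly notice a small shift. Its proof is in Appendix~\ref{app:shift}.

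\begin{lemma}[Shifting quadratic forms]\label{lem:shift}
Let $M$ be a linear map from $\R^{2d}$ to symmetric $n\times n$ matrices. Suppose that every unit vector $z$ satisfies
\[
0<m_0\le\|M(z)\|_F\le m_1\qquad\text{and}\qquad\|M(z)\|_\op\le m_0/d .
\]
Let $y\sim N(\bar y,\sigma^2I)$ with $\bar y\in[-1,1]^n$ and $\sigma>0$. Define $Z\in\R^{2d}$ by $z^\top Z=y^\top M(z)y$. Then
\[
\TV(Z,Z+h)=O\big(\sqrt d\,m_1m_0^{-2}\|h\|_2\big)\qquad\text{for all }h\in\R^{2d}.
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We compare the true labels with \emph{reference labels}. These are obtained by evaluating $f$ after replacing the coordinates in $H$ by new independent signs, and then adding the noise. The points $x^{(i)}$ are left unchanged. The law of a reference sample does not depend on the location of $H$, and its regression function is $f^0=\sum_{S\subseteq U}f_Sx^S$.

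Call the pair $(v,\nu)$ \emph{oblivious} if
\begin{equation}\label{eq:obl}
\sum_Sd^{|S\cap H|}w_S^2\le d^{a+1}\omega^2 .
\end{equation}
We will show that a round with oblivious parameters cannot tell the two kinds of labels apart. Until the last step we fix $j_1,\ldots,j_r$ and $(v,\nu)$, and write $Z=(\sD,\sG)\in\R^{2d}$. Lemma~\ref{lem:count} gives $N\ge d^{Ca-4}$. By taking $C$ large, we can therefore make both $n$ and $N$ exceed any of the finitely many quantities $d^{O(a)}$ below.

\paragraph{The scores fluctuate in every direction.}
For $z=(z',z'')\in\R^{2d}$, Lemma~\ref{lem:primal} gives $z^\top Z=y^\top M(z)y$, where
\[
M(z)=\frac1nAR\Big(\sum_{j=1}^d\big(z_j'\Gamma_jP+z_j''\Gamma_jA^\top A\Gamma_j\big)\Big)RA^\top .
\]
This matrix does not depend on the labels.

\begin{claim}\label{claim:nondeg}
With overwhelming probability, all unit vectors $z$ satisfy
\[
\|M(z)\|_\op\le\frac{d^{O(a)}}n,\qquad\qquad d^{-O(a)}\frac{\sqrt N}n\le\|M(z)\|_F\le d^{O(a)}\frac{\sqrt N}n .
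\]
\end{claim}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:norms} and $\|A\|_F=\sqrt N$. For the lower bound we test $M(z)$ on columns of $X$. Consider the sets $S$ that differ from a member of $\mathcal B$ in at most four elements. They satisfy $d^{-O(a)}\le\mu_S\le d^{O(a)}$, and by \eqref{eq:tail} there are polynomially many of them. Apply Proposition~\ref{prop:scores} to each noiseless target $x^S$, for which $\mathcal E=\pi_S^2$. With overwhelming probability, for all these $S$ and all unit vectors $z$,
\begin{equation}\label{eq:test}
\big|(X^\top M(z)X)_{S,S}-\pi_S^2\Phi(S)\big|\le d^{O(a)}n^{-1/2},\qquad\Phi(S):=L_0+\mu_SL_1(S)+\mu_S^2L_2(S).
\end{equation}
Here $L_0$ does not depend on $S$, and
\[
L_1(S)=\tau^{-1}\sum_j(z_j'+2b_jz_j'')\Gamma_{j,S},\qquad\qquad L_2(S)=\sum_jz_j''\Gamma_{j,S}^2 .
\]
Both functions are affine in the indicator vector of $S$. Write $\partial_jL$ for the slope of an affine function $L$ in coordinate $j$. The two values of $\Gamma_{j,S}$ have difference $2v_j/\sinh 2v_j$ and sum at least one, so both the difference and the sum are bounded away from zero. Since $\tau,b_j\le d^{O(a)}$ and $\|z\|_2=1$, there are $j\in[d]$ and $m\in\{1,2\}$ with $|\partial_jL_m|\ge d^{-O(a)}$.

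We isolate this slope by finite differences. For $l\notin S$, let $\nabla_l^pF(S)=F(S\cup\{l\})-\theta_l^pF(S)$. Every affine function $L$ satisfies
\[
\nabla_l^p(\mu^{p'}L)(S)=\mu_S^{p'}\big[(\theta_l^{p'}-\theta_l^p)L(S)+\theta_l^{p'}\partial_lL\big].
\]
The bracket is affine in the remaining coordinates, with slopes multiplied by $\theta_l^{p'}-\theta_l^p$. If $p=p'$ it is constant, and it vanishes if in addition $L$ is constant. Put $m'=3-m$ and choose a set $Y=\{j,l_1,l_2,l_3\}$ of four coordinates. For $S$ disjoint from $Y$ we obtain
\[
\nabla_j^m\nabla_{l_3}^{m'}\nabla_{l_2}^{m'}\nabla_{l_1}^0\Phi(S)=\mu_S^m\,\theta_j^m(\theta_{l_1}^m-1)(\theta_{l_2}^m-\theta_{l_2}^{m'})(\theta_{l_3}^m-\theta_{l_3}^{m'})\,\partial_jL_m .
\]
Take $S=S_0\setminus Y$ with $S_0\in\mathcal B$. The right side has absolute value at least $d^{-O(a)}$. The left side combines sixteen values of $\Phi$ with coefficients in $[-1,1]$. So some set that agrees with $S_0$ outside $Y$ has $|\Phi|\ge d^{-O(a)}$.

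This produces at least $|\mathcal B|/16$ distinct sets. By \eqref{eq:test}, each has $|(X^\top M(z)X)_{S,S}|\ge d^{-O(a)}$. Each also has $w_S^2\ge d^{-O(a)}/n$. Therefore
\[
\|A\|_\op^4\|M(z)\|_F^2\ge\sum_S(A^\top M(z)A)_{S,S}^2\ge d^{-O(a)}|\mathcal B|/n^2,
\]
and Lemmas~\ref{lem:norms} and \ref{lem:count} finish the proof.
\end{proof}

Let $\xi$ be an independent standard Gaussian vector in $\R^{2d}$. Condition on $\xi$, on the points and on the noiseless labels. Since $N$ is large, Claim~\ref{claim:nondeg} lets us apply Lemma~\ref{lem:shift}. We conclude that there is a numerical constant $C_1$ such that, for both true and reference labels,
\begin{equation}\label{eq:smooth}
\TV(Z,Z+\eta\xi)\le d^{-a-2},\qquad\text{where}\quad\eta=d^{-C_1a}\sqrt N/n .
\end{equation}

\paragraph{Stretching the hidden coordinates.}
A function $F$ on the hypercube has a unique expansion $F=\sum_{B\subseteq H}x^BF_B$, in which each $F_B$ depends only on the coordinates outside $H$. Define
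\[
\|F\|_*=\sum_{B\subseteq H}d^{|B|/3}|F_B|,\qquad\qquad\|F\|_\circ=\sum_{\emptyset\ne B\subseteq H}d^{|B|/3}|F_B| .
\]
These are functions of the coordinates outside $H$. Since $x^Bx^{B'}=x^{B\triangle B'}$, we have
\begin{equation}\label{eq:leibniz}
|F|\le\|F\|_*,\qquad\|FF'\|_*\le\|F\|_*\|F'\|_*,\qquad\|FF'\|_\circ\le\|F\|_\circ\|F'\|_*+\|F\|_*\|F'\|_\circ .
\end{equation}
Let $y$ and $y^0$ be a true and a reference label at a uniform point $x$. The law of a random sign is determined by its mean. So for any function $F(x,y)$,
\begin{equation}\label{eq:twoval}
\E F(x,y)-\E F(x,y^0)=\tfrac12\E\big[(f-f^0)(x)\,\big(F(x,1+\varepsilon)-F(x,-1+\varepsilon)\big)\big].
\end{equation}
By \eqref{eq:gap}, the expansion of $f-f^0$ involves only sets $B$ with $|B|\ge k$. Its coefficients are bounded by one. Hence
\begin{equation}\label{eq:swap}
\big|\E F(x,y)-\E F(x,y^0)\big|\le d^{-k/3}\max_\pm\E\|F(\cdot,\pm1+\varepsilon)\|_\circ .
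\end{equation}

Now take $n-1$ independent samples, each with either a true or a reference label. Let $Z^-$ be the vector obtained from them through the formulas of Lemma~\ref{lem:primal}, with $n$ unchanged. Let $\Delta(x,y)=n(Z-Z^-)$ be the effect of adding the sample $(x,y)$. Call a random function $F$ of $x$ \emph{tame} if, for every fixed $q$,
\[
(\E\|F\|_*^q)^{1/q}\le d^{O(a)}\qquad\text{and}\qquad(\E\|F\|_\circ^q)^{1/q}\le d^{O(a)}\omega .
\]
By \eqref{eq:leibniz}, the sum and the product of two tame functions are tame.

\begin{claim}\label{claim:tame}
If $(v,\nu)$ is oblivious, then every coordinate of $\Delta(\cdot,\pm1+\varepsilon)$ is tame.
\end{claim}
\begin{proof}
In this proof $A$, $R$, $c$ and all words refer to the $n-1$ samples. By \eqref{eq:update}, the coordinates of $\Delta$ are
\begin{gather*}
2\rho\,\psi^\top R\Gamma_jPc+\rho^2\psi^\top R\Gamma_jPR\psi,\\
(\psi^\top\Gamma_jc+\rho\,\psi^\top\Gamma_jR\psi)^2+2\rho\,\psi^\top R\Gamma_jA^\top A\Gamma_jc+\rho^2\psi^\top R\Gamma_jA^\top A\Gamma_jR\psi,
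\end{gather*}
with $\rho=(\pm1+\varepsilon-\psi^\top c)/s$. It suffices to show that $\psi^\top Wc$, $\psi^\top W\psi$ and $1/s$ are tame for every word $W$. Expand $\psi=\sum_Bx^B\psi_B$. The vector $\psi_B$ is supported on the sets with $S\cap H=B$, so \eqref{eq:obl} gives
\begin{equation}\label{eq:psiB}
\|\psi_B\|_2^2\le d^{a+1-|B|}\omega^2 .
\end{equation}
We apply Proposition~\ref{prop:words} conditionally on $x$, with $\mathcal F=\{S:f_S\ne0\}$. Recall that $n^{-1/2}\le\omega\le d^{O(a)}$.

Consider first $\psi^\top Wc$. Its coefficient at $B=\emptyset$ is an average of values of $\psi^\top Wc$, and is $\prec1$ by Lemma~\ref{lem:fresh}. For $B\ne\emptyset$, \eqref{eq:fluct} and \eqref{eq:psiB} give
\[
d^{|B|/3}\,\psi_B^\top(Wc-\E Wc)\prec d^{|B|/3}\|\psi_B\|_2\le d^{O(a)}\omega .
\]
The term $\psi_B^\top\E Wc$ vanishes for $0<|B|<k$, by \eqref{eq:gap}. For $|B|\ge k$, \eqref{eq:entry} and $n\le d^{2k/3}$ give
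\[
d^{|B|/3}\,\psi_B^\top\E Wc\prec d^{|B|/3}\,n\|\psi_B\|_2^2\le d^{a+1}\,nd^{-2k/3}\,\omega^2\le d^{O(a)}\omega .
\]
Thus $\psi^\top Wc$ is tame.

Next, $\psi^\top(\E W)\psi$ is a constant of size $\prec1$, because $\E W$ is diagonal. Moreover,
\[
\|\psi^\top(W-\E W)\psi\|_*\prec n^{-1/2}\Big(\sum_Bd^{|B|/3}\|\psi_B\|_2\Big)^2\le d^{O(a)}n^{-1/2}\omega .
\]
So $\psi^\top W\psi$ is tame. Taking $W=R$ shows that $\|s-\tau\|_*\le1/2$ with overwhelming probability. On this event the geometric series gives $\|1/s-1/\tau\|_*\le2\|s-\tau\|_*$, since $\tau\ge1$. On its complement we use $s\ge1$, which gives the polynomial bound $\|1/s\|_*\le(1+d^{1/3})^r$. Hence $1/s$ is tame.
\end{proof}

\paragraph{Replacing the labels one at a time.}
Let $Z$ and $Z^0$ be the scores of a batch with true labels and with reference labels, respectively.

\begin{claim}\label{claim:round}
If $(v,\nu)$ is oblivious, then $\TV(Z,Z^0)\le d^{-a-1}$.
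\end{claim}
\begin{proof}
Let $\Psi_0\colon\R^{2d}\to[0,1]$ be measurable, and set $\Psi(z)=\E\Psi_0(z+\eta\xi)$. By \eqref{eq:smooth}, it suffices to prove $|\E\Psi(Z)-\E\Psi(Z^0)|=O(d^{-a-2})$ uniformly in $\Psi_0$. Differentiating the Gaussian density shows that the partial derivatives of $\Psi$ of order $m$ are $O(\eta^{-m})$.

Switch the samples from true to reference labels one at a time. For each switch, expand $\Psi(Z^-+\Delta/n)$ around $Z^-$, with a remainder of fixed order $p$. The Taylor coefficients depend only on the other $n-1$ samples, and the term of order zero cancels.

The term of order $m\ge1$ consists of at most $(2d)^m$ products of $m$ coordinates of $\Delta$, with coefficients $O((n\eta)^{-m})$. By Claim~\ref{claim:tame}, \eqref{eq:leibniz} and H\"older's inequality, each product has $\E\|\cdot\|_\circ\le m\,d^{O(a)m}\omega$ and $\E\|\cdot\|_*\le d^{O(a)m}$. Apply \eqref{eq:swap} conditionally on the other samples. The switch changes the expectation of this term by $O(\vartheta^m\omega d^{-k/3})$, where
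\[
\vartheta=\frac{d^{C_2a}}{n\eta}=\frac{d^{(C_1+C_2)a}}{\sqrt N}
\]
and $C_2$ is a numerical constant. The remainder has expectation $O(\vartheta^p)$. For large $C$ we have $\vartheta\le1/d$. Summing over the $n$ switches and using $N=n\omega^2$, we get
\[
|\E\Psi(Z)-\E\Psi(Z^0)|=O\big(n\vartheta\omega d^{-k/3}+nd^{-p}\big)=O\big(d^{(C_1+C_2)a}\sqrt n\,d^{-k/3}+nd^{-p}\big).
\]
Condition~\ref{it:batch} gives $\sqrt n\,d^{-k/3}\le d^{-Ca/2}$. Taking $C$ large and $p\ge k+a+2$ proves the claim.
\end{proof}

\paragraph{Completing the proof.}
Condition on the internal randomness of the scheme and on the positions of the variables in $U$. Run the scheme on reference labels. This run is independent of the positions of the variables in $H$, which are uniform among the remaining coordinates. For a fixed set $S$, averaging over these positions gives
\[
\E\,d^{|S\cap H|}\le\sum_{m=0}^r\binom rmd^m\Big(\frac{|S|}{d-r}\Big)^m\le(1+2|S|)^r .
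\]
By \eqref{eq:tail}, the sets with $|S|>\log d$ contribute less than any power of $1/d$ to $\sum_S(1+2|S|)^rw_S^2$. Since $\omega^2\ge1/n$, this sum is at most $d^{1/2}\omega^2$. By Markov's inequality, a given round violates \eqref{eq:obl} with probability at most $d^{-a-1/2}$. So all rounds of the reference run are oblivious, except with probability $d^{-1/2}$.

Couple the true run with the reference run round by round. As long as the earlier scores agree, both runs choose the same $(v,\nu)$. If this pair is oblivious, Claim~\ref{claim:round} lets us make the new scores agree except with probability $d^{-a-1}$. Therefore, with probability at least $1-d^{-1/2}-d^{-1}$, the two runs have identical scores and all their rounds are oblivious. A coordinate computed from the reference scores lies in $H$ with probability at most $r/(d-r)$. This proves the last assertion of the theorem.

Finally, consider an oblivious round of the true run and a set $S\not\subseteq U$ with $f_S\ne0$. The batch is fresh, so \eqref{eq:entry} applies conditionally on the past. Together with \eqref{eq:gap} and \eqref{eq:obl}, it bounds the coefficient of $x^S$ in the predictor:
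\[
w_Sc_S\prec nw_S^2\le d^{a+1}\,nd^{-k}\omega^2 .
\]
For large $C$, this coefficient is at most $1/d$ in absolute value with overwhelming probability. A union bound over the rounds and Parseval's identity give \eqref{eq:main}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
The scheme uses $\nu=1$ and maintains a set $J'$ of selected coordinates, initially empty. In each of the first $r$ rounds it sets $v_j=1/(2r)$ on $J'$ and $v_j=1/(2d)$ elsewhere. It then selects a coordinate $j\notin J'$ that maximizes $\sD_j+\sG_j$. In the last round it sets $v_j=1/(2r)$ on $J'$ and $v_j=d^{-2}$ elsewhere.

Fix $J'\subsetneq J$. In an ordering that realizes the leap complexity, take the first set $S$ that is not contained in $J'$. Then $1\le|S\setminus J'|\le k$, so $\mu_S$ is at least a constant multiple of $nd^{-k}$. Let $j\in S\setminus J'$ and $l\notin J$. These two coordinates have equal weight, and so share the numbers $\alpha,\alpha',b$ of Proposition~\ref{prop:scores}. On the Fourier support of $f$, the entries of $\Gamma_j$ are at least those of $\Gamma_l$. Moreover $\Gamma_{j,S}\ge1$ and $\Gamma_{l,S}\le1/4$. Subtracting the expansions \eqref{eq:D} and \eqref{eq:G} gives
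\[
(\sD_j+\sG_j)-(\sD_l+\sG_l)\ge\frac{f_S^2}{2\tau}\cdot\frac{\mu_S}{1+\mu_S}+O_\prec(n^{-1/2}).
\]
The first term is at least a constant multiple of $\min\{1,nd^{-k}\}$. Since $\kappa>2k/3$, it exceeds $n^{-1/2}$ by a positive power of $d$, as anticipated in \eqref{eq:balance}. Hence the selected coordinate lies in $J$ with overwhelming probability. There are at most $2^r$ possible sets $J'\subsetneq J$. A union bound therefore gives $J'=J$ after $r$ rounds, whether or not the batch is reused.

For the weights of the last round with $J'=J$, every $S\subseteq J$ has $\pi_S=O(1/n)$, and $\sum_{S\not\subseteq J}\lambda_S=O(1/d)$. The right side of \eqref{eq:risk} thus tends to zero. Markov's inequality completes the proof.\qed

\section{Relaxing assumptions in Theorem~\ref{thm:main}}\label{sec:relax}
For targets with more than two values, the proof needs a gap like \eqref{eq:gap} for every function of the label. This is the notion of leap that governs general statistical queries \cite{joshi}. We can also use the Gaussian kernel $\exp(-\frac12\sum_jv_j(x_j-x_j')^2)$. It is proportional to $K_v$ on the hypercube, but its derivatives, and hence its scores, are different.

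\begin{theorem}\label{thm:relax}
Fix $a\ge2$, $\sigma>0$ and $g\colon\{-1,1\}^r\to[-1,1]$, placed on uniformly random distinct coordinates. Fix an integer $k$ and a splitting of the variables of $g$, which induces $J=U\sqcup H$. Suppose that for every $B\subseteq H$ with $|B|<k$, the value $f(x)$ is independent of $(x_j)_{j\in B}$ given $(x_j)_{j\in U}$. Then both conclusions of Theorem~\ref{thm:main} hold under conditions \ref{it:rounds}--\ref{it:batch}, for the exponential kernel and for the Gaussian kernel.
\end{theorem}
\begin{proof}
For each of the finitely many values $t$ of $g$, let
\[
\phi_t(x)=\mathbf 1\{f(x)=t\}-\PP\big(f(x)=t\mid(x_j)_{j\in U}\big).
\]
By hypothesis, every monomial of $\phi_t$ contains at least $k$ coordinates of $H$. Since $f-f^0=\sum_tt\phi_t$, property \eqref{eq:gap} holds. The right side of \eqref{eq:twoval} becomes $\sum_t\E[\phi_t(x)F(x,t+\varepsilon)]$. This gives \eqref{eq:swap} up to a constant factor, with the values $t$ in place of $\pm1$. Claim~\ref{claim:tame} is unaffected by this replacement, and the proof used Boolean values nowhere else.

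For the Gaussian kernel, $\Lambda$ is multiplied by $e^{-\|v\|_1}\in[e^{-a},1]$. This preserves \eqref{eq:tail}, the ratios $\theta_j$ and Lemma~\ref{lem:count}. On the hypercube, both $x_j\partial/\partial x_j$ and $v_j\partial/\partial v_j$ multiply the kernel by $v_j(x_jx_j'-1)$. So Lemma~\ref{lem:primal} holds with $\Gamma_j-v_jI$ in place of $\Gamma_j$. The two diagonal values of this matrix have difference $2v_j/\sinh2v_j$ and sum $4v_j/(e^{4v_j}-1)$. Both are bounded away from zero, as Claim~\ref{claim:nondeg} requires. The numbers $b_j$ may now be negative, but their sign was used only in Section~\ref{sec:upper}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
Define the $n\times2d$ matrix $G=G(y)$ by $Gz=M(z)y$, and let $\varsigma=\min_{\|z\|_2=1}\|Gz\|_2$. We first show that
\begin{equation}\label{eq:negmom}
\E\varsigma^{-4}=O(m_0^{-4}).
\end{equation}
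Fix a unit vector $z$, and let $\gamma_l$ be the eigenvalues of $M(z)$. They satisfy $\gamma_l^2\le m_0^2/d^2$ and $\sum_l\gamma_l^2\ge m_0^2$. For $t>0$, concavity of the logarithm gives
\[
\E e^{-t\|Gz\|_2^2}\le\prod_l(1+2t\sigma^2\gamma_l^2)^{-1/2}\le(1+2t\sigma^2m_0^2/d^2)^{-d^2/2}.
\]
Choosing $t=d^2/(2\epsilon^2\sigma^2m_0^2)$, we get $\PP(\|Gz\|_2\le\epsilon\sigma m_0)\le(2\epsilon)^{d^2}$.

The event $\|y\|_2\le\sqrt n/\epsilon$ fails with probability $O(\epsilon^8)$, and on this event $\|G\|_\op\le m_0\sqrt n/\epsilon$. A union bound over a net of the unit sphere with mesh $\sigma\epsilon^2/(2\sqrt n)$ yields
\[
\PP(\varsigma\le\epsilon\sigma m_0/2)\le O(\epsilon^8)+\Big(1+\frac{4\sqrt n}{\sigma\epsilon^2}\Big)^{2d}(2\epsilon)^{d^2}.
\]
For $\epsilon\le1/4$ the last term is at most $\epsilon^{d^2/2-O(d\log d)}\le\epsilon^8$, because $n$ is polynomial in $d$. This proves \eqref{eq:negmom}.

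For $\delta>0$, consider the smooth vector field $u(y)=\frac12G(G^\top G+\delta I)^{-1}h$. The product rule gives
\[
\|u\|_2\le\frac{\|h\|_2}{2\varsigma},\qquad\|\partial_{y_i}u\|_2\le\frac{3\|h\|_2}{2\varsigma^2}\|\partial_{y_i}G\|_\op,\qquad\text{and moreover}\quad\sum_i\|\partial_{y_i}G\|_F^2\le2dm_1^2 .
\]
Let $\Psi\colon\R^{2d}\to[0,1]$ be smooth with bounded gradient. Gaussian integration by parts and the $L_2$ bound for the divergence \cite[Proposition 1.3.1]{nualart} give
\[
\big|\E\langle\nabla_y\Psi(Z),u\rangle\big|\le\big(\sigma^{-2}\E\|u\|_2^2+\E\|\nabla u\|_F^2\big)^{1/2}=O\big(\sqrt d\,m_1m_0^{-2}\|h\|_2\big).
\]
Since $\nabla_y\Psi(Z)=2G\,(\nabla\Psi)(Z)$, the inner product converges boundedly to $h^\top(\nabla\Psi)(Z)$ as $\delta\to0$. Apply the resulting bound to the translates $\Psi(\cdot+th)$ and integrate over $t\in[0,1]$. This bounds $|\E\Psi(Z+h)-\E\Psi(Z)|$ by the same quantity. Taking the supremum over $\Psi$ proves the lemma.\qed

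\end{document}
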